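# Decentralized Fictitious Play with Stuck Agents Converges in Pairwise Potential Games Exactly on Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized fictitious play (DFP), every agent relays estimates of every other agent. We ask whether DFP still converges when some agents are stuck and keep sending their initial estimates. We answer this for all periodic networks and three or more actions. DFP converges in every pairwise potential game if and only if certain hitting probabilities of the network satisfy a reciprocity relation. It converges in every potential game if and only if these probabilities depend only on the agent being estimated. Both convergence and failure extend to near-potential games. On a fixed network with one weight matrix and at least four agents, any single stuck agent is tolerated in pairwise games exactly when the weights are reversible or the graph is a ring. For general potential games, only stars and complete graphs with product weights qualify. Gossip over matchings fails even in pairwise games.

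## I. Introduction

Fictitious play (FP) converges to the set of Nash equilibria (NE) in potential games [1]. In near-potential games it stays close to a single NE under additional assumptions [2]. DFP replaces the observation of all opponents by the averaging of estimates over a communication network. Arefizadeh and Eksin [3] proved its convergence in potential games on time-varying networks. Aydın, Arefizadeh and Eksin [4], [5] showed that it retains the guarantees of [2] in near-potential games. These results, like the robustness theory of [6], rest on errors that vanish over time.

One stuck agent removes that property. Because it relays an estimate of everyone, it biases what the working agents believe about each other. The bias is permanent, need not be small, and differs from one observer to the next. Such disagreement is well understood in opinion dynamics with stubborn agents [7], [8], where the estimates do not drive a game. For NE seeking, Gadjov and Pavel [9] design an algorithm that resists adversarial messages, and Franci, Fabiani and Zino [10] design algorithms that converge under biased nonlinear averaging. We leave DFP unchanged and ask: *on which networks does it still converge?* To our knowledge this has not been studied.

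Theorem 1 gives necessary and sufficient conditions. When they hold, DFP approaches the equilibria of the game that the agents perceive, however large the bias, and the single-equilibrium conclusion of [5] carries over to that game. When they fail, however slightly, DFP oscillates forever on an open set of games containing an identical-interest game. Section V turns the conditions into lists of networks. The ring and the star, which are the two topologies simulated in [5], appear as exceptional cases in the two lists.

The random walk representation of estimates follows [7], [8], and Lemma 3 adapts the excursion argument of [2], [5]. The oscillation in Lemma 4 is a variant of the one in Jordan's three-player game [11]. The symmetry of the Green function and Kolmogorov's criterion are classical [12], [13].

## II. Pairwise and Near-Potential Games

A game $\Gamma$ has agents $\mathcal N=\{1,\dots,N\}$, a common finite action set $\mathcal A$ with $|\mathcal A|\ge3$, and utilities $u_i:\mathcal A^N\to\mathbb R$. We identify actions with vertices of the simplex $\Delta\mathcal A$, extend functions of actions multilinearly, and use the $\ell_1$ norm.

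**Definition 1 (Pairwise Potential Games).** A game has *potential* $u$ if, for every $i$, the function $u_i-u$ does not depend on $a_i$. It is a *pairwise potential game* if it has a potential of the form
$$u(\sigma)=\sum_i h_i(\sigma_i)+\sum_{i<j}\sigma_i^\top A_{ij}\sigma_j .$$

We put $A_{ji}=A_{ij}^\top$. Network coordination games and congestion games with affine costs are pairwise potential games.

**Definition 2 (Maximum Pairwise Difference [2]).** The distance $d(\Gamma,\hat\Gamma)$ is the largest amount by which the gain from a unilateral change of action differs between the two games.

Near-potential games are those at a small distance from a potential game. If $d(\Gamma,\hat\Gamma)\le\delta$, a best response in $\Gamma$ is within $\delta$ of optimal in $\hat\Gamma$ against the same beliefs.

## III. Decentralized Fictitious Play with Stuck Agents

Split the agents into a nonempty set $S$ of *stuck* agents and a set $H$ of $n$ *healthy* agents. As in [5], everyone starts from a common prior $b$, so that $f_{j,0}=\upsilon^i_{j,0}=b_j\in\Delta\mathcal A$. At time $t\ge1$, healthy agent $i$ computes its action, its empirical frequency and its estimates:
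$$a_{i,t}\in\arg\max_{a\in\mathcal A}u_i(a,\upsilon^i_{-i,t-1}),\qquad \upsilon^i_{i,t}=f_{i,t}=\frac1t\sum_{r=1}^t a_{i,r},$$
$$\upsilon^i_{j,t}=\sum_l w^i_{jl,t}\,\upsilon^l_{j,t-1}\qquad(j\ne i).\tag{1}$$
A stuck agent $l$ reports $\upsilon^l_{j,t}=b_j$ for all $j$ and $t$, so its own actions play no role. A *run* is any sequence satisfying these rules, with ties broken arbitrarily. We write $f_t=(f_{i,t})_{i\in H}$.

**Assumption 1.** The communication graphs $\mathcal G_t$ are undirected and their union $\mathcal G$ is connected. The graphs and the weights have period $\tau\ge1$.

**Assumption 2.** For $j\ne i$, the weights $(w^i_{jl,t})_l$ sum to one. They are at least $\eta\in(0,1)$ when $l$ is $i$ or a neighbor of $i$ in $\mathcal G_t$, and are zero otherwise.

These are the network assumptions of [5], specialized to undirected periodic schedules. A time $t=m\tau+s$ with $0\le s<\tau$ has *round* $m$ and *phase* $s$. The action chosen at this round and phase is $a_{i,t+1}$.

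**Assumption 3.** $H$ induces a connected subgraph of $\mathcal G$.

Assumption 3 loses no generality. If $j$ lies outside the component of $H$ containing $i$, then (1) gives $\upsilon^i_{j,t}=b_j$ for all $t$. Each component therefore evolves as if all other agents were stuck. Assumptions 1–3 are in force below unless stated otherwise.

## IV. Convergence of DFP with Stuck Agents

### A. Preliminaries

Extend the weights periodically to $t\in\mathbb Z$. Given distinct $i,j\in H$ and a time $t$, start a random walk at $X_0=i$ and let it move from $X_r=v$ to $l$ with probability $w^v_{jl,t-r}$. Stop it at the first time $\theta$ at which it lies in $\{j\}\cup S$. Define
$$p_{ij,t}=\mathbb P(X_\theta=j),\qquad e_{ij,t}=\mathbb P(X_\theta=j,\ \theta\ge t).$$
The number $p_{ij,t}$ depends on $t$ only through its phase. We will see that it is the weight that agent $i$ eventually gives to the true frequency of $j$.

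**Definition 3 (Perceived Game).** The game $\Gamma^p$ has a player $(i,s)$ for each healthy agent $i$ and phase $s$, with strategy $y_{i,s}\in\Delta\mathcal A$. Writing $\bar y_j=\tau^{-1}\sum_s y_{j,s}$, its utilities are
$$U_{i,s}(y)=u_i\Big(y_{i,s},\ \big(b_j+p_{ij,s}(\bar y_j-b_j)\big)_{j\in H\setminus\{i\}},\ b_S\Big).$$
The set of *perceived equilibria* is $\Sigma^p(\Gamma)=\{\bar y: y\text{ is a NE of }\Gamma^p\}$.

On a fixed network, $\Gamma^p$ is the original game with each opponent's strategy pulled toward the prior, by an amount that depends on the observer. Its equilibria generally differ from those of $\Gamma$.

**Definition 4 (Tolerance).** The network *tolerates* $S$ in a class of games if $\operatorname{dist}(f_t,\Sigma^p(\Gamma))\to0$ for every game $\Gamma$ in the class, every prior and every run. If $H$ is disconnected, we require this of each component.

Tolerance will be decided by two conditions.

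- **(R) Reciprocity.** There are numbers $c_{i,s}>0$ such that $c_{i,s}\,p_{ij,s}=c_{j,s'}\,p_{ji,s'}$ for all distinct $i,j\in H$ and all phases $s,s'$.
- **(A) Agreement.** For distinct $i,j\in H$, the number $p_{ij,s}=p_j$ depends only on $j$.

Agreement implies reciprocity, with $c_{i,s}=p_i$.

### B. Convergence Analysis

We first describe the estimates.

**Lemma 1.** All $p_{ij,t}$ are positive. There are $C>0$ and $\lambda\in(0,1)$, depending only on the network, such that:

(i) $\|\upsilon^i_{j,t}-b_j-p_{ij,t}(f_{j,t}-b_j)\|\le C/t$ for $t\ge1$.

(ii) For every integer $T\ge0$ and every $t$ in round $m\ge0$,
$$e_{ij,t}\ge\eta^\tau e_{ij,T\tau}>0\ \text{ if }m\le T,\qquad e_{ij,t}\le C\lambda^{m-T}e_{ij,T\tau}\ \text{ if }m\ge T.$$

*Proof.* From any healthy vertex and any time, the walk can wait for the successive edges of a path in $H$ to $j$. It thus reaches $j$ within $N\tau$ steps with probability at least $p_*=\eta^{N\tau}$. Hence $p_{ij,t}\ge p_*$, and $\mathbb P(\theta\ge r)\le C'\lambda^{r/\tau}$ for some $C'$ and $\lambda<1$, uniformly in the starting vertex and time.

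Iterating (1) gives
$$\upsilon^i_{j,t}=b_j+\mathbb E\big[(f_{j,t-\theta}-b_j)\,\mathbf 1\{X_\theta=j,\ \theta<t\}\big].\tag{2}$$
For $r<t$ we have $\|f_{j,t}-f_{j,t-r}\|\le2r/t$. On $\{\theta\ge t\}$ we have $\|f_{j,t}-b_j\|\le 2\theta/t$. The error in (i) is therefore at most $2\mathbb E\theta/t$.

For (ii), drop the indices $i,j$. We have $e_0>0$. Staying put on the first step gives $e_{t+1}\ge\eta e_t$, and periodicity gives $e_{t+\tau}\le e_t$. So for $t$ in round $m$,
$$\eta^\tau e_{m\tau}\le e_t\le\eta^{-\tau}e_{m\tau}.$$
This proves the first claim. For $m>T$, the Markov property of the walk started in phase $0$ gives
$$e_{m\tau}\le C'\lambda^{m-T}\,\mathbb P(\theta>T\tau),\qquad e_{T\tau}\ge p_*\,\mathbb P(\theta>T\tau).$$
The second claim follows. ∎

The next lemma shows that agents who disagree can still share a potential.

**Lemma 2.** Suppose that $\hat\Gamma$ is a pairwise potential game and (R) holds, or that $\hat\Gamma$ is a potential game and (A) holds. Then $\hat\Gamma^p$ has a weighted potential. That is, there are a polynomial $\Phi$ and numbers $c_{i,s}>0$ such that any change of $y_{i,s}$ alone changes $\Phi$ by $c_{i,s}$ times the change of $U_{i,s}$.

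*Proof.* In the first case, up to terms that do not involve $y_{i,s}$,
$$U_{i,s}(y)=\ell_{i,s}(y_{i,s})+\sum_{j\in H\setminus\{i\}}p_{ij,s}\,y_{i,s}^\top A_{ij}\bar y_j,$$
where $\ell_{i,s}$ is linear. By (R), $g_{ij}=c_{i,s}p_{ij,s}$ is symmetric and independent of $s$. Take
$$\Phi(y)=\sum_{i,s}c_{i,s}\ell_{i,s}(y_{i,s})+\tau\sum_{i<j\text{ in }H}g_{ij}\,\bar y_i^\top A_{ij}\bar y_j .$$
In the second case, take $\Phi(y)=u\big((b_j+p_j(\bar y_j-b_j))_{j\in H},b_S\big)$ and $c_{i,s}=p_i/\tau$. ∎

A weighted potential controls the runs of all nearby games.

**Lemma 3.** Suppose $\hat\Gamma^p$ has a weighted potential. For every $r>0$ there is $\delta>0$ such that every run of every game $\Gamma$ with $d(\Gamma,\hat\Gamma)\le\delta$ satisfies
$$\limsup_{t\to\infty}\operatorname{dist}(f_t,\Sigma^p(\hat\Gamma))\le r.$$

*Proof.* Let $y_{i,s}(m)=m^{-1}\sum_{m'<m}a_{i,m'\tau+s+1}$. Then $f_t=\bar y(m)+O(1/m)$ throughout round $m$, and $\|y(m+1)-y(m)\|\le L/(m+1)$ with $L=2n\tau$. Using the utilities of $\hat\Gamma^p$, define
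$$R(y)=\sum_{i,s}c_{i,s}\Big(\max_aU_{i,s}(a,y_{-(i,s)})-U_{i,s}(y)\Big),\qquad \bar c=\sum_{i,s}c_{i,s}.$$
The continuous function $R\ge0$ vanishes exactly on the NE set $E$ of $\hat\Gamma^p$. By Lemma 1(i), the action $a_{i,m\tau+s+1}$ is within $\delta+O(1/m)$ of optimal for $(i,s)$ against $y(m)$. Taylor's formula then gives
$$\Phi(y(m+1))-\Phi(y(m))\ge\frac{R(y(m))-\bar c\,\delta}{m+1}-O(m^{-2}).\tag{3}$$

Each point of $E$ is a critical point of $\Phi$ on the relatively open face that contains it. A polynomial has finitely many critical values, so $V=\Phi(E)$ is finite. Choose, in this order:

- $\epsilon>0$ such that $R\ge2\epsilon$ at distance at least $r/2$ from $E$;
- $\gamma\in(0,\epsilon r/(8L))$ such that distinct elements of $V$ are more than $4\gamma$ apart;
- a relatively open set $\Omega\supset E$ whose points are closer than $r/2$ to $E$, and on which $\Phi$ is within $\gamma$ of $V$;
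- $\delta>0$ with $\bar c\,\delta<\min\{\epsilon,\inf_{y\notin\Omega}R(y)\}$.

By (3), for large $m$ each step starting outside $\Omega$ raises $\Phi$ by at least a fixed positive multiple of $1/(m+1)$. Since $\Phi$ is bounded, $\Omega$ is visited infinitely often. Label each visit by the element of $V$ nearest to $\Phi$. Between consecutive late visits, only the first step can lower $\Phi$, and only by $o(1)$. The labels are therefore eventually nondecreasing, and hence eventually constant. From then on, $\Phi$ changes by at most $2\gamma$ between visits.

Suppose a late excursion from $\Omega$ reaches distance more than $r$ from $E$. On its way back it takes steps of total length at least $r/2$ that all start at distance at least $r/2$ from $E$. Each of these raises $\Phi$ by at least $\epsilon/(m+1)$, so together they gain at least $\epsilon r/(2L)>4\gamma$. This is a contradiction. ∎

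We now turn to necessity. The next lemma describes a rotation that survives errors proportional to time. Indices $k$ are taken modulo $3$.

**Lemma 4.** Let $0<\rho<1$ and $\mu=\rho(1-\rho)/4$. Suppose that $Y_k(m)\in\mathbb R$ and $\alpha_k(m)\in[-1,1]$ satisfy, for $m\ge m_0\ge1$,
$$Y_k(m+1)=Y_k(m)-\alpha_{k-1}(m)-\rho\,\alpha_{k+1}(m),\tag{4}$$
$$\alpha_k(m)=\operatorname{sgn}Y_k(m)\quad\text{whenever }|Y_k(m)|>\mu m.\tag{5}$$
If $Y_1(m_0)\ge\rho m_0$ and $Y_2(m_0)<-\mu m_0$, then each of $Y_1(m)\ge\rho m$ and $Y_1(m)\le-\rho m$ holds infinitely often.

*Proof.* Let $m_1$ be the first $m>m_0$ with $Y_1(m)\le\mu m$. While $\alpha_1=1$ and $\alpha_2=-1$, the increments are
$$\Delta Y_1=\rho-\alpha_3,\qquad\Delta Y_2=-1-\rho\alpha_3,\qquad\Delta Y_3=1-\rho.$$
Since $1-\rho>\mu$, the inequality $Y_2<-\mu m$ persists, so these formulas hold for $m_0\le m<m_1$. If $m_1$ were infinite, $Y_3$ would eventually stay above $\mu m$, and $Y_1$ would then decrease linearly. Hence $m_1$ is finite.

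Because $\Delta(Y_1-Y_2)\ge2\rho$,
$$-Y_2(m_1)\ge(\rho+\mu)m_0+2\rho(m_1-m_0)-\mu m_1\ge\rho m_1 .$$

Let $m'$ be the first $m\ge m_0$ with $Y_3(m)\ge-\mu m$. Until then $\Delta Y_1=1+\rho$, so $m'<m_1$ and $Y_1(m')\ge\rho m'$. From $\Delta(Y_1+Y_3)\ge0$ and $\Delta Y_3=1-\rho$ we obtain
$$Y_3(m_1)\ge(\rho-\mu)m'-\mu m_1,\qquad Y_3(m_1)\ge-\mu m'+(1-\rho)(m_1-m').$$
Averaging these with weights $1-\rho$ and $\rho$ gives $Y_3(m_1)\ge(\rho(1-\rho)-2\mu)m_1>\mu m_1$.

Thus $Y'_k=-Y_{k+1}$ and $\alpha'_k=-\alpha_{k+1}$ satisfy the hypotheses at time $m_1$. Three such substitutions replace $Y$ by $-Y$, and the argument repeats indefinitely. ∎

To produce this rotation we need a failure of reciprocity among three agents.

**Lemma 5.** For $n\ge3$, condition (R) holds if and only if
$$p_{ij,s}\,p_{jk,s'}\,p_{ki,s''}=p_{ik,s}\,p_{ji,s'}\,p_{kj,s''}\tag{6}$$
for all distinct $i,j,k\in H$ and all phases $s,s',s''$.

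*Proof.* Under (R), both sides become $g_{ij}g_{jk}g_{ki}$ after multiplication by $c_{i,s}c_{j,s'}c_{k,s''}$, where $g_{ij}=c_{i,s}p_{ij,s}$.

Conversely, varying $s$ in (6) shows that $p_{ij,s}/p_{ik,s}$ does not depend on $s$. So $p_{ij,s}=\chi_{i,s}p_{ij,0}$ for some $\chi_{i,s}>0$. Fix $v\in H$, and set $c_v=1$ and $c_j=p_{vj,0}/p_{jv,0}$ for $j\ne v$. By (6), $c_jp_{jk,0}=c_kp_{kj,0}$ for all distinct $j,k$. Then $c_{i,s}=c_i/\chi_{i,s}$ satisfies (R). ∎

The construction must isolate the offending phases. It must also bring the run from the prior into the region covered by Lemma 4, despite the early estimation errors. One device does both: an action that the prior considers possible but that is never played.

**Lemma 6.** Let $n\ge3$, suppose (A) fails, and fix any prior $b$. There are an identical-interest game $\hat\Gamma$ with exactly one perceived equilibrium and a number $\delta>0$ such that $f_t$ fails to converge in every run of every game $\Gamma$ with $d(\Gamma,\hat\Gamma)\le\delta$. If (R) fails, $\hat\Gamma$ can be chosen pairwise.

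*Proof.* **Step 1: An unbalanced triangle.** Label three healthy agents $1,2,3$. Below, $k$ and $l$ denote distinct members of this triple. Given phases $s_1,s_2,s_3$ and $\kappa\in\{0,1\}$, put $q_{kl}=p_{kl,s_k}$ and
$$\tilde q_{12}=q_{12}\big(1+\kappa(1-q_{13})\big),\qquad\tilde q_{21}=q_{21}\big(1+\kappa(1-q_{23})\big),$$
with $\tilde q_{kl}=q_{kl}$ for the other pairs. Let
$$h=\frac{\tilde q_{12}\,\tilde q_{23}\,\tilde q_{31}}{\tilde q_{13}\,\tilde q_{21}\,\tilde q_{32}}.$$

If (R) fails, take $\kappa=0$ and use Lemma 5 to choose agents and phases with $h\ne1$. If (R) holds, take $\kappa=1$. Since (A) fails and $n\ge3$, we can choose agents and phases with $q_{13}\ne q_{23}$, and (6) gives $h=(2-q_{13})/(2-q_{23})\ne1$. Exchanging labels $1$ and $2$ inverts $h$, so we may assume $h<1$. Set $\rho=h^{1/3}$ and $\mu=\rho(1-\rho)/4$.

**Step 2: The game.** Call phase $s$ *active* for $k$ if $p_{kl,s}=q_{kl}$ for both $l$. Let $n_k\ge1$ be the number of active phases. By avoiding finitely many lines, choose $\beta_{kl}>0$ so that
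$$\gamma_{k,s}=\sum_l\beta_{kl}(q_{kl}-p_{kl,s})$$
vanishes only at active phases. Put $(\zeta_1,\zeta_2,\zeta_3)=(1,-1,-1)$ and $\nu_k=\zeta_k\sum_s\operatorname{sgn}\gamma_{k,s}$, where $\operatorname{sgn}0=0$.

Choose $J_{kl}=J_{lk}>0$ and $\omega_k>0$ with
$$J_{k,k-1}\,\tilde q_{k,k-1}\,n_{k-1}=\omega_k,\qquad J_{k,k+1}\,\tilde q_{k,k+1}\,n_{k+1}=\rho\,\omega_k.\tag{7}$$
These equations prescribe the three ratios $J_{k,k+1}/J_{k-1,k}$. The prescribed ratios have product $\rho^3/h=1$, so a solution exists. Put $\xi_k=\tau^{-1}\sum_lJ_{kl}\tilde q_{kl}\nu_l$.

For each $k$, pick an action $o_k$ with $b_k(o_k)>0$, and name two other actions $+$ and $-$. Define functions $x_k,z_k$ of agent $k$'s action by
$$x_k(\pm)=\pm1,\qquad x_k(o_k)=\frac{b_k(-)-b_k(+)}{b_k(o_k)},\qquad z_k(o_k)=\frac1{b_k(o_k)},$$
with all other values zero. Then $x_k(b_k)=0$ and $z_k(b_k)=1$. Fix an action $a^\circ$, and let $\hat\Gamma$ have the common utility
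$$\begin{aligned}u={}&-J_{12}x_1x_2(1+\kappa z_3)-J_{23}x_2x_3-J_{31}x_3x_1\\&+\sum_kx_k\Big[\xi_k+\zeta_k\Lambda_k\sum_l\beta_{kl}(z_l-1+q_{kl})\Big]\\&-M\sum_k\mathbf 1\{a_k\notin\{+,-\}\}+\sum_{i>3}\mathbf 1\{a_i=a^\circ\}.\end{aligned}$$
This utility is pairwise when $\kappa=0$. The numbers $\Lambda_k>0$ are chosen in Step 4. The number $M$ is chosen last, so large that all actions of agents $1,2,3$ other than $\pm$ are strictly dominated in every game within distance $1$ of $\hat\Gamma$.

**Step 3: The decisions.** Consider a run of a game $\Gamma$ with $d(\Gamma,\hat\Gamma)\le\delta\le1$. The constants $C$, $\bar B$ and $O(1)$ below do not depend on $\Lambda_k$, $M$, $\delta$, $\Gamma$ or the run.

Only $\pm$ is ever played by the triple. Hence (2) gives $|x_l(\upsilon^k_{l,t})|\le1$ and the exact identity
$$z_l(\upsilon^k_{l,t})=1-p_{kl,t}+e_{kl,t}\in[0,1].$$
Against the estimates of time $t$, half of agent $k$'s gain from playing $+$ rather than $-$ is therefore
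$$D_{k,t}=B_{k,t}+\zeta_k\Lambda_k(\gamma_{k,t}+\varepsilon_{k,t}),\qquad\varepsilon_{k,t}=\sum_l\beta_{kl}e_{kl,t}.\tag{8}$$
Here $B_{k,t}$ collects $\xi_k$, the terms containing $J$, and the difference between $\Gamma$ and $\hat\Gamma$. It is bounded in absolute value by a constant $\bar B>0$ whenever $|x_l|\le1$ and $z_l\in[0,1]$. Define
$$Y_k(m)=\frac{m\tau}{\omega_k}\Big(\xi_k-\sum_lJ_{kl}\,\tilde q_{kl}\,x_l(f_{l,m\tau})\Big).$$
If $t$ lies in round $m\ge1$ and its phase is active for $k$, Lemma 1(i) gives
$$\Big|\frac{\tau B_{k,t}}{\omega_k}-\frac{Y_k(m)}m\Big|\le C\Big(\delta+\frac1m\Big).\tag{9}$$

**Step 4: Entering the rotation.** For a large integer $T$, set $\Lambda_k=2\bar B/(\eta^\tau\varepsilon_{k,T\tau})$. By Lemma 1(ii), for $t$ in round $m$,
$$\Lambda_k\varepsilon_{k,t}\ge2\bar B\ \text{ if }m\le T,\qquad\Lambda_k\varepsilon_{k,t}\le C\lambda^{m-T}\ \text{ if }m\ge T.\tag{10}$$

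The same lemma gives $\varepsilon_{k,t}\to0$, so $\Lambda_k\to\infty$ as $T\to\infty$. There is also a round $m_*\ge1$, independent of $T$, from which $\varepsilon_{k,t}\le|\gamma_{k,t}|/2$ at all inactive phases. For large $T$, equation (8) then forces the action $\zeta_k\operatorname{sgn}\gamma_{k,s}$ at every inactive phase $s$ of every round $m\ge m_*$.

Let $\alpha_k(m)$ be the mean of $x_k$ over the actions chosen at the active phases of round $m$. For $m\ge m_*$, the sum of $x_k$ over the whole round is $\nu_k+n_k\alpha_k(m)$. By (7) and the choice of $\xi_k$, the recursion (4) holds for $m\ge m_*$.

For $m\le T$, equations (8) and (10) give $\alpha_k(m)=\zeta_k$. Consequently
$$Y_1(T)=(1+\rho)T+O(1),\qquad Y_2(T)=-(1-\rho)T+O(1).\tag{11}$$
At active phases of rounds $m\ge T$, equations (8)–(10) give
$$\Big|\frac{\tau D_{k,t}}{\omega_k}-\frac{Y_k(m)}m\Big|\le C\Big(\delta+\frac1m+\lambda^{m-T}\Big).$$

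Fix $\delta\in(0,1]$ and an integer $L\ge0$ with $C\delta\le\mu/3$ and $C\lambda^L\le\mu/3$. For large $T$, the rule (5) then holds from $m_0=T+L$ onward. Each $Y_k$ moves by at most $2L$ between rounds $T$ and $m_0$, so (11) gives the initial inequalities of Lemma 4 when $T$ is large. Hence $Y_1(m)/m$ does not converge. It is a fixed affine function of $f_{m\tau}$, so $f_t$ does not converge.

**Step 5: Uniqueness.** Consider a NE of $\hat\Gamma^p$. Healthy agents outside the triple play $a^\circ$, and the triple uses only $\pm$. Formula (8) applies with $\varepsilon=0$, so each inactive player $(k,s)$ plays $\zeta_k\operatorname{sgn}\gamma_{k,s}$.

Let $\alpha_k$ be the mean of $x_k$ over the active players $(k,s)$. Each of them has $D=-(\omega_k/\tau)(\alpha_{k-1}+\rho\alpha_{k+1})$. If $|\alpha_k|=1$, then $\alpha_{k+1}=-\alpha_k$, and going around the triangle gives $\alpha_k=-\alpha_k$, which is impossible. So all $|\alpha_k|<1$. This forces $\alpha_{k-1}=-\rho\alpha_{k+1}$ for all $k$, and hence $\alpha=0$. Thus $\bar y$ is unique. ∎

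Combining the lemmas gives the main result.

**Theorem 1.** Suppose Assumptions 1–3 hold and $n\ge3$. The network tolerates $S$ in pairwise potential games if and only if (R) holds. It tolerates $S$ in all potential games if and only if (A) holds. For either class and any prior, the following is also true.

(a) Suppose the condition holds and $\hat\Gamma$ is in the class. For every $r>0$ there is $\delta>0$ such that, in every run of every game within distance $\delta$ of $\hat\Gamma$, the frequencies eventually stay within $r$ of $\Sigma^p(\hat\Gamma)$. If $\Sigma^p(\hat\Gamma)$ is finite, they eventually stay within $r$ of a single one of its points, and in $\hat\Gamma$ itself they converge.

(b) Suppose the condition fails. Then the class contains an identical-interest game $\hat\Gamma$ with a unique perceived equilibrium such that $f_t$ fails to converge in every run of every game sufficiently close to $\hat\Gamma$.

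*Proof.* Lemmas 2 and 3 give the first claim of (a). Taking $\Gamma=\hat\Gamma$ and letting $r\to0$ gives tolerance. If $\Sigma^p(\hat\Gamma)$ is finite, we may assume that $r$ is less than a third of the distance between any two of its points. Since $\|f_{t+1}-f_t\|\to0$, the frequencies eventually cannot pass from one ball of radius $r$ to another. This proves the rest of (a). Part (b) is Lemma 6. It rules out tolerance because $\Sigma^p(\hat\Gamma)$ is a single point. ∎

If $n\le2$, then (R) holds trivially, and every potential becomes pairwise once the stuck agents are fixed at $b$. Such networks therefore tolerate $S$ in all potential games.

## V. Ring, Star and Gossip Networks

In this section each agent uses the same weights for all its estimates, so that $w^i_{jl,t}=w_{il,t}$ for $j\ne i$. We begin with fixed networks, where $\tau=1$, and write $w_{iS}=\sum_{l\in S}w_{il}$.

The weights are *reversible* on a set of agents if there are $\pi_i>0$ with $\pi_iw_{il}=\pi_lw_{li}$ on that set. By Kolmogorov's criterion [13], this holds exactly when every cycle in the set is *balanced*, meaning that the product of its weights is the same in both directions.

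**Theorem 2.** Consider a fixed network with $n\ge3$.

(i) Condition (R) holds if and only if the weights are reversible on $H$.

(ii) Condition (A) holds if and only if one of the following does:

- $H$ induces a star, and only its center is adjacent to $S$;
- there are $\beta_k>0$ such that $w_{ik}=w_{iS}\beta_k>0$ for all distinct $i,k\in H$.

*Proof.* (i) Let $Q=(w_{il})_{i,l\in H}$, and let $G=(I-Q)^{-1}$ be the Green function of the walk killed on $S$. The strong Markov property gives $p_{ij}=G_{ij}/G_{jj}$. With $\Pi=\operatorname{diag}(c_iG_{ii})$, condition (R) says that $\Pi G$ is symmetric. This is equivalent to the symmetry of its inverse $(I-Q)\Pi^{-1}$, and hence to the symmetry of $\Pi Q$.

(ii) For fixed $k$, the numbers $p_{ik}$ are the unique solution of $p_{ik}=w_{ik}+\sum_{l\in H\setminus\{k\}}w_{il}p_{lk}$, $i\in H\setminus\{k\}$. They all equal $p_k$ if and only if
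$$w_{ik}(1-p_k)=w_{iS}\,p_k\qquad\text{for all }i\in H\setminus\{k\}.\tag{12}$$

Assume (A), and suppose first that some $p_k=1$. Then $w_{iS}=0$ for $i\ne k$, so $w_{kS}>0$ by connectivity. For $l\ne k$, equation (12) with target $l$ gives first $p_l<1$, and then $w_{il}=0$ for $i\notin\{k,l\}$. This is the first alternative.

If instead all $p_k<1$, put $\beta_k=p_k/(1-p_k)$. Every healthy agent has a healthy neighbor, so (12) gives $w_{iS}>0$. This is the second alternative.

Conversely, in the first alternative with center $k$, equation (12) is solved by $p_k=1$ and $p_l=w_{kl}/(w_{kl}+w_{kS})$. In the second it is solved by $p_k=\beta_k/(1+\beta_k)$. ∎

In the reversible case, the weight $c_i=\pi_i/G_{ii}$ of agent $i$ in the potential $\Phi$ is the effective conductance between $i$ and $S$, when edges have conductances $\pi_iw_{il}$ [12].

A designer does not know in advance which agent will fail. The next result allows any one agent to be stuck, even if its removal disconnects the graph.

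**Corollary 1.** Consider a fixed connected network with $N\ge4$.

(i) It tolerates every single stuck agent in pairwise potential games if and only if its weights are reversible or $\mathcal G$ is a ring.

(ii) It tolerates every single stuck agent in all potential games if and only if $\mathcal G$ is a star, or $\mathcal G$ is complete with $w_{ik}=\alpha_i\beta_k$ for $i\ne k$ and some positive $\alpha_i,\beta_k$.

*Proof.* (i) Apply Theorems 1 and 2 to each component of $\mathcal G-v$. Components with at most two agents impose no condition. So agent $v$ is tolerated exactly when all cycles avoiding $v$ are balanced, and every agent is tolerated exactly when all non-Hamiltonian cycles are balanced.

A ring has no such cycles. In any other graph, each Hamiltonian cycle has a chord that splits it into two shorter cycles. If these two are balanced, so is the Hamiltonian cycle. The condition is then equivalent to reversibility.

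(ii) Sufficiency follows from Theorems 1 and 2, since removing the center of a star leaves only isolated agents.

For necessity, choose $v$ with $\mathcal G-v$ connected. Theorem 2(ii) shows that $\mathcal G$ is a star or is complete. If it is complete, apply the same theorem to every $v$. It shows that $r_{kv}=w_{ik}/w_{iv}$ does not depend on $i\notin\{k,v\}$. Since $N\ge4$, any three distinct agents $k,l,v$ leave out some $i$, so $r_{kl}r_{lv}=r_{kv}$. Hence $r_{kv}=\beta_k/\beta_v$ for some positive $\beta$, and $w_{ik}/\beta_k$ depends only on $i$. ∎

For example, the simulations in [5] use $N=10$, self-weight $0.75$, and equal weights on neighbors. Their star tolerates any stuck agent in every potential game. On their ring with agent $N$ stuck, the gambler's ruin formula gives
$$p_{ij}=\frac ij\quad(i<j),\qquad p_{ij}=\frac{N-i}{N-j}\quad(i>j).$$
Agents $1$ and $8$ thus give weights $1/9$ and $8/9$ to the true frequency of agent $9$. So (A) fails, and DFP oscillates in some potential game. Condition (R) nevertheless holds with $c_i=1/(i(N-i))$, so DFP approaches the perceived equilibria in every pairwise potential game.

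Finally, reversibility at each time step is not enough on a time-varying network.

**Corollary 2.** Suppose the only healthy neighbor of a healthy agent $i$ is $j$ at some time $t$, and is $k\ne j$ at some time $t'$. Then (R) fails. In particular, if $n\ge3$ and every $\mathcal G_t$ is a matching, the network does not tolerate $S$ in pairwise potential games, even with symmetric weights.

*Proof.* Under (R), the ratio $r=p_{ik,s}/p_{ij,s}$ does not depend on $s$. Conditioning on the first step of the walk gives
$$p_{ij,t}=w_{ii,t}\,p_{ij,t-1}+w_{ij,t},\qquad p_{ik,t}=w_{ii,t}\,p_{ik,t-1}+w_{ij,t}\,p_{jk,t-1}.$$
Hence $r=p_{jk,t-1}$. In the same way, $1/r=p_{kj,t'-1}$. Both numbers are probabilities, so both equal $1$.

One of the two agents, say $j$, is no farther from $S$ in $\mathcal G$ than the other. A shortest path from $j$ to $S$ then avoids $k$, and the walk follows it with positive probability. Thus $p_{jk,t-1}<1$, a contradiction.

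For the last claim, a connected graph on at least three vertices has a vertex with two neighbors. ∎

## VI. Conclusion

We characterized the periodic networks on which DFP still converges when some agents keep relaying their priors. General potential games require the healthy agents to share the same bias. Pairwise potential games require only reciprocity, which every fixed network with a reversible weight matrix provides. If the relevant condition fails, play oscillates on an open set of near-potential games. Our necessity proof uses a third action, so the exact conditions for two-action games remain open, as do those for aperiodic or random schedules.
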